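# When Simple Exploration Must Be White: Identifying Necessary and Sufficient Conditions for Action Noise to Explore Symmetric MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniformly random actions explore every MDP with locally symmetric actions, grid worlds included, in polynomial time. Many agents use temporally correlated noise instead, because it spreads faster in open space. We determine which noises keep the guarantee. Among stationary noises whose word frequencies concentrate, only independent uniform actions do. On planar grid worlds the answer depends on one symmetry of the noise, which we call balance. A balanced noise has no drift in any periodic corridor. Every other ergodic noise drifts in almost every corridor of large enough width and period and, if it concentrates, needs exponential time there. Any noise with a larger mean squared displacement than the random walk is of this second kind. Finally, action repetition needs at least $\exp(n^{5/8-o(1)})$ steps on almost all deterministic $n\times n$ perfect mazes.

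## 1 Introduction

A basic question in reinforcement learning is when an agent can explore by adding noise to its actions. Liu and Brunskill (2018) studied it for independent uniform actions, or *white noise*. They singled out MDPs with locally symmetric actions, in which every move is matched by an equally likely reverse move. There, white noise is a random walk on an undirected graph, so exploring at random and then acting greedily is PAC. Grid worlds are their main example of a domain where exploration is easy.

White noise dithers, and it is often replaced by Ornstein–Uhlenbeck noise (Lillicrap et al., 2016), repeated actions (Dabney et al., 2021) or pink noise (Eberhard et al., 2023). One might expect such a change to cost little in easy domains, perhaps some steps wasted against a wall. We ask whether that is so: which simple exploration methods remain efficient on the domains where the random walk is efficient?

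The cost turns out to be exponential. A symmetric environment can convert correlations between actions into a steady drift, and the agent must then move against that drift as it would in a combination lock. We prove three results.

1. **Locally symmetric MDPs.** A single family of such MDPs stops every action sequence that lacks a long white-looking stretch. Hence white noise is the only concentrated noise that is efficient on the whole class.
2. **Planar grid worlds.** We characterize the ergodic noises that never drift. Every other noise drifts in almost every sufficiently large periodic corridor, including corridors arbitrarily close to an empty deterministic one.
3. **Ordinary mazes.** Action repetition needs stretched-exponential time in a uniformly random perfect maze, whose dynamics are deterministic.

The second result is our main contribution. It shows that the speed gained in open space by a concentrated noise is always paid for exponentially, and in generic environments.

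## 2 Related Works

Even-Dar and Mansour (2003) bound the convergence time of $Q$ learning by a polynomial in the covering length. Liu and Brunskill (2018) bound the covering length of white noise through its stationary distribution and a Laplacian eigenvalue. Polynomial cover times on undirected graphs go back to Aleliunas et al. (1979). Dann et al. (2022) and Laidlaw et al. (2023) give reward-dependent conditions for simple exploration to succeed. These works ask which problems suit a given method. We fix the class of problems and classify the methods. Dabney et al. (2021) expect action repetition to lose to $\epsilon$-greedy in some environments and list possible causes. We know of no earlier superpolynomial lower bound for it on grid mazes.

Drift produced by colored noise is the *ratchet effect* of statistical physics (Magnasco, 1993; Millonas and Dykman, 1994; Reimann, 2002), and the mechanism behind our bounds belongs to that literature. The principle that such currents are generic is supported there by the analysis of particular models, and it has exceptions (Metzger et al., 2025). Theorem 7 proves a version of it for all ergodic noises and identifies the exceptions exactly. Ben Dor et al. (2019) find a slowdown of the type studied by Sinai (1982) for run-and-tumble particles in a one-dimensional random potential. Theorem 9 establishes such a slowdown in planar mazes, using a pattern argument in the spirit of Kesten (1963).

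Theorem 4 is related to the result of Schnorr and Stimm (1972) that a finite-state gambler can profit from any non-normal sequence. Bienvenu et al. (2025) treat probabilistic gamblers. Our automata are more constrained: they must be locally symmetric, and in Theorem 7 each action must push in its own compass direction.

## 3 Preliminaries

An MDP has $S$ states, a set $\mathcal A$ of $A\ge2$ actions, and transition matrices $P_a$, which act on row vectors. It is *irreducible* if $A^{-1}\sum_aP_a$ is. Let $p$ be its smallest positive transition probability. We study *open-loop* exploration, in which the action sequence is drawn without observing the states.

**Definition 1.** The *covering length* $L$ of an open-loop process is the least $T$ such that, from every starting state, all state-action pairs are tried within $T$ steps with probability at least $1/2$. The process is *polynomial* on a class of MDPs if $L\le\mathrm{poly}(S,1/p)$ on all irreducible members.

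**Definition 2** (Liu and Brunskill, 2018). An MDP is *locally symmetric* if for all states $x,y$ there is a permutation $f$ of $\mathcal A$ with $P_a(x,y)=P_{f(a)}(y,x)$ for all $a$.

**Definition 3.** A *noise* is a stationary ergodic sequence of actions $(a_t)_{t\in\mathbb Z}$. For a word $w$ of length $k$, write $\mu(w)=\Pr(a_1\cdots a_k=w)$. The noise is *white* if $\mu(w)=A^{-k}$ always. It is *concentrated* if, for every $w$ and $\delta>0$, the frequency of $w$ in $a_1\cdots a_T$ is within $\delta$ of $\mu(w)$ except with probability $e^{-\Omega(T)}$.

Any noise generated by an irreducible finite hidden Markov chain is concentrated. So is any noise drawn independently in blocks of a fixed length, with a uniformly random phase.

A *grid world* has cells in $\mathbb Z^2$, and its actions are the unit vectors $\mathsf E,\mathsf W,\mathsf N,\mathsf S$. Two cells that share a side or a corner are joined by a *passage* with a *slip* $\sigma_{xy}=\sigma_{yx}\ge0$. If they share a side, the passage also has a *drive* $d_{xy}=d_{yx}\ge0$. The agent moves from $x$ to $y$ with probability
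$$P_a(x,y)=\sigma_{xy}+d_{xy}\mathbf 1\{y-x=a\},$$
and stays with the remaining probability. Every grid world is locally symmetric, with $f(a)=-a$ for $x\ne y$. A deterministic maze has $\sigma=0$ and $d\in\{0,1\}$.

A *corridor* is a grid world on $\mathbb Z\times\{1,\dots,h\}$ whose parameters $\theta$ repeat every $m\ge3$ columns. Let $\Theta_{h,m}$ be the open convex set of $\theta$ for which all slips, drives and staying probabilities are positive. Its closure contains all deterministic corridors. The *velocity* $v(\theta)$ of a noise is the limiting expected eastward displacement per step, measured in periods. It exists by Lemma 12.

## 4 Covering Length Bounds

We first allow all locally symmetric MDPs. For a word $w$, let $D_k(w)$ be the $\ell_1$ distance between the empirical distribution of its length-$k$ subwords and the uniform distribution. Subwords and stretches are always contiguous.

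**Theorem 4.** *Fix $A\ge2$, $k\ge1$ and $\delta>0$. There are constants $C,c>0$ and irreducible locally symmetric MDPs $M_n$, $n\ge k$, with $S\le Cn$ and $p\ge c$, each containing states $x,y$ with the following property. If every stretch $w$ of length at least $n$ in a sequence of $T$ actions has $D_k(w)>\delta$, then that sequence reaches $y$ from $x$ with probability at most $CT^2e^{-cn}$.*

The MDP does not depend on the sequence, and no stationarity is assumed.

**Corollary 5.** *A concentrated noise is polynomial on locally symmetric MDPs if and only if it is white. Otherwise its covering length is $e^{\Omega(S)}$ on a family with $p=\Omega(1)$.*

In a grid world the meaning of each action is fixed, so the environment has far less freedom. Some correlations then become harmless.

**Definition 6.** A noise on the four directions is *balanced* if $\mu(aw)=\mu((-a)w)$ for every action $a$ and every word $w$.

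In words, the sign of an action is a fair coin given its axis and all *later* actions.

**Theorem 7.** *Consider any noise on the four directions.*

*(a) If it is balanced, then $v=0$ on every $\Theta_{h,m}$. If it is also a Markov chain of finite order that gives every word positive probability, then it is polynomial on grid worlds.*

*(b) If it is not balanced, there is $m_0$ such that for all $h,m\ge m_0$ we have $v(\theta)\ne0$ on an open dense subset of $\Theta_{h,m}$ of full Lebesgue measure. If it is also concentrated, then for every such $\theta$ its covering length on $n$ consecutive periods is $e^{\Omega(n)}$.*

For Markov noises with full support, balance is therefore necessary and sufficient for efficient exploration of grid worlds. The direction of time matters. Draw the axes independently and uniformly, and bias each sign one way or the other, by equal amounts, according to the previous axis. This noise is balanced, and its time reversal is not.

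**Corollary 8.** *Consider a concentrated noise on the four directions.*

*(i) If $\mathbb E\|a_1+\dots+a_T\|_2^2\ne T$ for some $T$, then its covering length is exponential in almost every corridor of large enough width and period.*

*(ii) If its law is invariant under renaming the actions, then it is polynomial on grid worlds if and only if it is white.*

**Proof idea**: If the velocity vanishes identically, then suitable boundary cells of a small grid world must have equal mean occupancy, since otherwise a pipe between them would carry a current. We apply this to two parallel staircases. The difference between their occupancies is a power series in the slips and drives, and its coefficients determine every difference $\mu(aw)-\mu((-a)w)$.

Our last result needs no slip. *Action repetition* with duration law $z$ performs independent *runs*: it draws a uniform direction and a duration from $z$, and repeats that action for that long. A *perfect maze* is the deterministic maze given by a spanning tree of the $n\times n$ grid.

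**Theorem 9.** *Let $0<z(1)<1$ and $\delta>0$. The fraction of $n\times n$ perfect mazes on which action repetition has covering length at least $\exp(n^{5/8-\delta})$ tends to $1$ as $n\to\infty$.*

For comparison, white noise crosses any edge of a perfect maze and returns in $4S$ steps on average. It therefore visits every cell in expected time at most $4n^4$.

## 5 Theoretical Bounds and Links to Empirical Results

**Sparse rewards**: Give reward $1$ at one hard-to-reach state and $0$ elsewhere. A tabular $Q$ learner with zero initial values and uniform tie-breaking acts open-loop until it first reaches that state. Our bounds apply to this action stream, so they bound the time before any learning begins.

**$\epsilon z$-greedy and sticky actions**: Before the first reward, $\epsilon z$-greedy (Dabney et al., 2021) is action repetition with duration law $(1-\epsilon)\delta_1+\epsilon z$. Sticky uniform actions have geometric durations. Theorem 9 covers both, however small the positive repetition probability is.

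**Staircase**: Take a path $c_0,\dots,c_n$ that alternates east and north steps, and extend each step straight ahead by one dead-end cell. Close all other passages. By Lemma 17, the invariant weight of the last dead end is $z(1)^{n-1}$ times that of $c_0$. Reaching it with probability $1/2$ takes at least $z(1)^{1-n}/2$ steps. With the default durations $z(j)\propto j^{-2}$ and 101 cells, this exceeds $10^{10}$. White noise visits all 101 cells in at most $40{,}400$ steps on average.

**Colored noise**: Colored noise drawn in blocks of fixed length and discretized symmetrically falls under Corollary 8(ii). Theorem 4 with $k=2$ covers any process in which every long stretch repeats the previous action at a rate above $1/A+\delta$.

**Open rooms**: Persistence is often illustrated in empty rooms, where it does help. Theorem 7 shows that this evidence is fragile at large scales, because arbitrarily small perturbations of a wide empty corridor are exponentially hard. There is a cheap safeguard. Alternating the preferred noise with white noise in phases of lengths $1,1,2,2,4,4,\dots$ keeps the covering length within a factor $8$ of that of white noise.

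## 6 Conclusion

Local symmetry makes exploration easy for white noise and for no other concentrated noise. In the plane, balance is the exact condition for the absence of drift, and it rules out any gain in mean squared displacement.

The results have limits. Our proof of Theorem 7(b) uses diagonal slips and gives no explicit exponent. Some randomness in the dynamics is needed there, since in a deterministic maze the word $a(-a)a$ acts like $a$, so an unbalanced noise can imitate a white one. We prove polynomial covering for balanced noises only in the Markov case with full support, and we have no upper bound matching Theorem 9.

## Appendix A. Preliminaries

This appendix collects standard tools.

**Lemma 10.** *An irreducible chain on $N$ states, with stationary probabilities at least $\pi_*$ and positive transition probabilities at least $p_*$, has expected cover time at most $N^2/(\pi_*p_*)$.*

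**Proof.** Let $\tau_y$ be the hitting time of $y$. Kac's formula gives $1/\pi(y)\ge P(y,y')\,\mathbb E_{y'}\tau_y$. So every possible transition is undone in expected time at most $1/(\pi_*p_*)$. Undoing a directed path bounds each hitting time by $N/(\pi_*p_*)$. Now visit the states in turn. ∎

Call a finite MDP *regular* if all $P_a$ dominate, entrywise, one irreducible nonnegative matrix with positive diagonal.

**Lemma 11.** *In a regular MDP there are $C$ and $\lambda<1$ such that $\|\xi P_{a_1}\cdots P_{a_r}\|_1\le C\lambda^r\|\xi\|_1$ whenever $\xi$ sums to zero. For every action sequence the* occupancy
$$\rho_t=\lim_{r\to\infty}\nu P_{a_{t-r}}\cdots P_{a_{t-1}}$$
*exists, is positive, does not depend on the distribution $\nu$, and satisfies $\rho_{t+1}=\rho_tP_{a_t}$. If the $P_a$ depend affinely on parameters and have row sums $1$, then $\rho_0$ is holomorphic and bounded on a complex neighborhood of each regular parameter, uniformly in the sequence.*

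**Proof.** All entries of a product of $S$ of the matrices are at least some $c>0$. Such a product contracts zero-sum vectors by the factor $1-c$. At nearby complex parameters zero-sum vectors are still preserved, and the factor is at most $1-c/2$. Hence
$$\rho_0=\nu+\sum_{r\ge1}(\nu P_{a_{-r}}-\nu)P_{a_{-r+1}}\cdots P_{a_{-1}}$$
converges uniformly, and all claims follow. ∎

Under a noise we write $\bar\rho=\mathbb E\rho_0$.

A *periodic MDP* has states $\mathbb Z\times Q$, is invariant under shifts of the first coordinate, and changes that coordinate by at most $1$ per step. We require its projection on $Q$ to be regular. Let $F_t$ be the expected change of the first coordinate under $a_t$ when the second has law $\rho_t$. The *truncation* $M_n$ keeps copies $0,\dots,n+1$ of $Q$ and replaces moves that leave them by staying. Truncation preserves local symmetry.

**Lemma 12.** *In a periodic MDP:*

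*(i) From any state, the expected displacement under fixed actions $a_0,\dots,a_{T-1}$ is $\sum_{t<T}F_t+O(1)$. Hence a noise has velocity $v=\mathbb EF_0$.*

*(ii) Fix $\beta>0$. If $\sum_{t\in I}F_t\ge\beta|I|$ for all intervals $I\subset[0,T)$ with $|I|\ge n$, then the agent gets from copy $n+1$ to copy $0$ of $M_n$ within $T$ steps with probability at most $CT^2e^{-cn}$.*

*(iii) A concentrated noise with $v\ne0$ has covering length $e^{\Omega(n)}$ on $M_n$.*

**Proof.** (i) The law of the second coordinate at time $t$ is within $2C\lambda^t$ of $\rho_t$.

(ii) By (i), the Doob martingale of the displacement over $I$ has bounded increments and starts at a value of at least $\beta|I|-O(1)$. By Azuma's inequality, the displacement is negative with probability at most $Ce^{-c|I|}$, from any state. A crossing of $M_n$ contains an interval that starts in copy $n$ and ends on reaching copy $0$, without visiting copy $n+1$. This interval has length at least $n$ and uses only untruncated transitions. Take a union bound over the at most $T^2$ intervals.

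(iii) Say $v>0$. By Lemma 11, $F_0$ is uniformly within $v/8$ of a function of finitely many actions. By concentration, the hypothesis of (ii) with $\beta=v/2$ fails with probability at most $CT^2e^{-cn}$. So a crossing has probability below $1/2$ unless $T\ge e^{\Omega(n)}$. ∎

We will twice use the following calculation. Take a path of states $x_j$. Let action $a$ move $x_{j-1}\to x_j$ with probability $\alpha_j(a)$ and $x_j\to x_{j-1}$ with probability $\beta_j(a)$. Put $G_a=P_a-I$ and $g_j=\delta_{x_j}-\delta_{x_{j-1}}$. Suppressing the argument $a$,
$$\xi G=\sum_j\big(\xi(x_{j-1})\alpha_j-\xi(x_j)\beta_j\big)g_j. \tag{1}$$
In particular, with out-of-range terms omitted,
$$g_jG=\alpha_{j+1}g_{j+1}-(\alpha_j+\beta_j)g_j+\beta_{j-1}g_{j-1}. \tag{2}$$

## Appendix B. Proofs in Section 4

### B.1 Locally Symmetric MDPs

We show that any statistic with mean zero under white noise can be turned into a drift.

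**Lemma 13.** *Let $g:\mathcal A^K\to\mathbb R$ have mean zero under the uniform law, and let $\delta>0$. There are a locally symmetric periodic MDP with irreducible truncations and a constant $b>0$ such that $|F_0/b-g(a_{-K},\dots,a_{-1})|\le\delta$ for every action sequence.*

**Proof.** Fix an action $o$. Averaging out the arguments of $g$ from left to right writes it as a sum of functions of $a_{-r},\dots,a_{-1}$, for $1\le r\le K$, each with mean zero in its first argument. So $g$ is a linear combination of functions
$$\big(\mathbf 1\{a_{-r}=b_1\}-\mathbf 1\{a_{-r}=o\}\big)\prod_{j=2}^r\mathbf 1\{a_{-r+j-1}=b_j\}. \tag{3}$$

For one such function take a path $x_0,\dots,x_r$ with $\alpha_j(a)=d_j\mathbf 1\{a=b_j\}$ and $\beta_j(a)=d_j\mathbf 1\{a=o\}$. With $\mathbf 1$ the all-ones vector, consider
$$\sum_{i\ge1}(\mathbf 1G_{a_{-i}}\cdots G_{a_{-1}})(x_r)$$
as a power series in $d_1,\dots,d_r$. By (1) and (2), its terms correspond to walks on $\{1,\dots,r\}$ with steps $0,\pm1$ that end at $r$. The only such walk visiting each index exactly once is $1,2,\dots,r$. So the coefficient of $d_1\cdots d_r$ is (3).

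For each $I\subset\{1,\dots,r\}$ take a copy of the path with $d_j=\kappa\mathbf 1\{j\in I\}$, and give its last state the weight $(-1)^{r-|I|}\kappa^{-r}$. The weighted sum of the series keeps only monomials divisible by $d_1\cdots d_r$. It therefore equals (3) up to a uniform error $O(\kappa)$.

Taking the disjoint union over all terms of $g$, we obtain a set $Q$ whose size $q$ does not depend on $\kappa$, matrices $G_a$, and a column vector $\psi_0$ with
$$\sum_{i\ge1}\mathbf 1G_{a_{-i}}\cdots G_{a_{-1}}\psi_0=g+O(\kappa).$$
Fix $\kappa$ so small that the error is at most $\delta$ and $|G_a(x,x)|\le1/(4q)$. Choose $c>0$ so that $\psi=c\psi_0$ has $|\psi|\le1/4$. Define
$$P_a\big((i,x),(i,y)\big)=\frac1{2q}+G_a(x,y),\qquad P_a\big((i,x),(i\pm1,y)\big)=\frac{1\pm(\psi(x)-\psi(y))}{4q}.$$

Moves between copies are positive, symmetric and independent of the action. Within a copy, exchanging $b_j$ and $o$ matches the two directions of the $j$th edge. So this MDP is locally symmetric and has irreducible truncations.

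Its projection is regular, with $\rho_{t+1}=\mathbf 1/q+\rho_tG_{a_t}$. The expected displacement from $x$ is $\frac12(\psi(x)-\mathbf 1\psi/q)$. Hence
$$F_0=\tfrac12(\rho_0-\mathbf 1/q)\psi=\frac c{2q}\sum_{i\ge1}\mathbf 1G_{a_{-i}}\cdots G_{a_{-1}}\psi_0,$$
and we take $b=c/(2q)$. ∎

**Proof of Theorem 4.** By the law of large numbers, choose $K\ge k$ so that the mean of $D_k$ over uniform words of length $K$ is at most $\delta/4$. Let $g$ be $D_k$ minus this mean, and apply Lemma 13 with error $\delta/4$.

By convexity of the norm, the average of $D_k$ over the length-$K$ subwords of a word $w$ is at least $D_k(w)-O(K/|w|)$. So a stretch $I$ with $D_k>\delta$ has $\sum_{t\in I}F_t\ge b\delta|I|/2-O(1)$. For large $n$, Lemma 12(ii) applies with $\beta=b\delta/4$. Enlarging $C$ handles small $n$. The truncations have $q(n+2)$ states and a fixed finite set of transition probabilities. ∎

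**Proof of Corollary 5.** In a locally symmetric MDP the matrix $\sum_aP_a$ is symmetric. Under white noise the chain of state-action pairs therefore has the uniform stationary law, and Lemma 10 applies.

If the noise is not white, its length-$k$ law is at some $\ell_1$ distance $2\delta>0$ from uniform for some $k$. By concentration, the hypothesis of Theorem 4 fails with probability at most $CT^2e^{-cn}$. Hence $L\ge e^{\Omega(n)}$ on $M_n$. ∎

### B.2 Grid Worlds

A corridor is a periodic MDP whose projection is a cylinder with $m$ columns. The velocity is the mean net flow across the *seam* between the last and first columns.

A *chamber* is a finite grid world, in the plane or on a cylinder, whose passages with positive slip form a connected graph and whose staying probabilities are positive. Chambers are regular. Unspecified slips and drives are zero. Fix a noise.

**Lemma 14.** *Join two disjoint chambers $C,C'$ into one chamber by passages with slips and drives at most $\eta$. Let $\rho^\eta$ be its occupancy and $\rho^C$ that of $C$ alone. For $x\in C$ and any bounded measurable function $H$ of the action sequence,*
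$$\mathbb E[\rho_0^\eta(x)H]=\bar\rho^\eta(C)\,\mathbb E[\rho_0^C(x)H]+o(1)\qquad(\eta\to0).$$

**Proof.** The mass $M_t=\rho^\eta_t(C)$ changes by $O(\eta)$ per step. The restriction of $\rho^\eta_t$ to $C$ follows the matrices of $C$ up to $O(\eta)$ per step. Starting from time $-K$, Lemma 11 gives
$$\rho_0^\eta(x)=M_0\rho_0^C(x)+O(K\eta+\lambda^K).$$
Let $Y_t$ be the shift by $t$ of $Y_0=\rho_0^C(x)H$. By stationarity,
$$\mathbb E[M_0Y_0]=\frac1K\sum_{t<K}\mathbb E[M_tY_t]=\mathbb E\Big[M_0\,\frac1K\sum_{t<K}Y_t\Big]+O(K\eta).$$
The inner average does not depend on $\eta$, and by ergodicity it tends to $\mathbb EY_0$ in $L^1$. Let $\eta\to0$ and then $K\to\infty$. ∎

A *pump* consists of a planar chamber $C$, a diagonal vector $\nu\in\{(\pm1,\pm1)\}$ and cells $u,u'\in C$ such that:

- every line in direction $\nu$ meets $C$ in consecutive cells, if at all;
- $u+\nu\notin C$ and $u'-\nu\notin C$;
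- $\bar\rho^C(u)\ne\bar\rho^C(u')$.

**Lemma 15.** *If the noise has a pump, then for all large $h,m$ the velocity is not identically zero on $\Theta_{h,m}$.*

**Proof.** Place $C$ in the middle of a large period. The rays $u+\nu,u+2\nu,\dots$ and $u'-\nu,u'-2\nu,\dots$ avoid $C$ and each other. Follow them until they leave the columns occupied by $C$, which they do on opposite sides. Join their ends through the unoccupied columns, crossing the seam once. This gives a simple path outside $C$.

The complement $R$ of $C$ in the cylinder is connected. Indeed, a cell of $R$ can reach the unoccupied columns along its diagonal if it lies in the bounding box of $C$, and along its row otherwise. Extend the path to a spanning tree of $R$, and give the passages of this tree slip $1/9$. Attach the ends of the path to $u$ and $u'$ with slip $\eta$. For small $\eta$ the result is a chamber whose parameter lies in the closure of $\Theta_{h,m}$.

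Suppose $v\equiv0$ on $\Theta_{h,m}$. By the continuity in Lemma 11, this chamber also has velocity zero. By stationarity, the mean net flow out of every cell is zero. So the mean flow vanishes on the tree off the path, and it is constant along the path and its two attachments. That constant is $\pm v=0$.

None of these passages has a drive, so the mean flow across one is $\sigma_{xy}(\bar\rho^\eta(x)-\bar\rho^\eta(y))$. Hence $\bar\rho^\eta$ is constant on $R\cup\{u,u'\}$. In particular $\bar\rho^\eta(C)\ge1/(|R|+1)$. Lemma 14 with $H=1$ now gives $\bar\rho^C(u)=\bar\rho^C(u')$, a contradiction. ∎

The next lemma is the core of the argument.

**Lemma 16.** *A noise with no pump is balanced.*

**Proof.** Fix an action $a$ and put $\varepsilon_t=\mathbf 1\{a_t=a\}-\mathbf 1\{a_t=-a\}$. The constant function $1$ and the three functions $1+\mathbf 1_b$ with $b\ne-a$ span all functions on $\mathcal A$. So it suffices to show, for each such function $f$, that the linear functionals
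$$c_n(H)=\mathbb E[\varepsilon_{-1}f(a_0)H(a_1,\dots,a_n)],\qquad n\ge0,$$
all vanish. Having no pump is unaffected by rotating the plane together with the actions. We may therefore assume that $f=1+\zeta\mathbf 1_{\mathsf E}$ with $\zeta\in\{0,1\}$, and that $a\ne\mathsf W$.

*Step 1: the chamber.* Let $\ell\ge1$ and $b_1,\dots,b_\ell\in\{\mathsf E,\mathsf N\}$. Put $b_0=\mathsf N$, $x_{-1}=(0,-1)$ and $x_j=x_{j-1}+b_j$, so that $x_0=(0,0)$. Put $x_j'=x_j+(1,-1)$.

For $0\le j\le\ell$, give both passages $x_{j-1}x_j$ and $x'_{j-1}x'_j$ the slip $\sigma_j$ and the drive $d_j$, all in $(0,1/16)$. Give each diagonal passage $x_jx_j'$, $-1\le j\le\ell$, slip $1/2$. Call this chamber the *ladder* $\Lambda$. Let $G_a$ be the matrix (1) of a single staircase, for which
$$\alpha_j=\sigma_j+d_j\mathbf 1_{b_j},\qquad\beta_j=\sigma_j+d_j\mathbf 1_{-b_j}.$$
Its $\ell_1$ operator norm on row vectors is at most $1/2$.

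The *source* $D$ consists of the cells $y=(-1,0)$ and $y'=y-a$, joined with slip $1/2$ and drive $d\in[0,1/4]$. Join $y$ to $x_0$ with slip $\eta$ and drive $\zeta\eta$, for small $\eta>0$.

Every line in direction $\nu=(-1,1)$ meets the resulting chamber in consecutive cells. The cells $y,y',x_\ell$ are the northwest ends of their lines, and $x_\ell'$ is the southeast end of its line. As there is no pump,
$$\bar\rho^\eta(y)=\bar\rho^\eta(y')=\bar\rho^\eta(x_\ell)=\bar\rho^\eta(x'_\ell). \tag{4}$$

*Step 2: the difference between the staircases.* Let $\Delta_t(x_j)=\rho^\eta_t(x_j)-\rho^\eta_t(x_j')$. The net flow from $y$ to $x_0$ at time $t$ is $\eta J_t$, where
$$J_t=f(a_t)\rho^\eta_t(y)-(1+\zeta\mathbf 1\{a_t=\mathsf W\})\rho^\eta_t(x_0).$$
In one step the diagonal passages contribute exactly $-\Delta_t$ to the change of $\Delta_t$. Hence
$$\Delta_{t+1}=\Delta_tG_{a_t}+\eta J_t\delta_{x_0}.$$
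Define
$$\Phi_n(a_1,\dots,a_n)=(\delta_{x_0}G_{a_1}\cdots G_{a_n})(x_\ell),\qquad\Psi=\sum_{n\ge1}\Phi_n,$$
and note that $|\Phi_n|\le2^{-n}$. Iterating the recursion and using stationarity gives $\mathbb E\Delta_0(x_\ell)=\eta\,\mathbb E[J_0\Psi]$. By (4),
$$\mathbb E[J_0\Psi]=0. \tag{5}$$

*Step 3: isolating the source.* By (4) and Lemma 14,
$$\bar\rho^\eta(D)=2\bar\rho^\eta(x_\ell')=2(1-\bar\rho^\eta(D))\,\bar\rho^\Lambda(x_\ell')+o(1).$$
So $\bar\rho^\eta(D)$ tends to a limit $r\in(0,1)$ that does not depend on $d$. Applying Lemma 14 to both terms of (5) gives
$$r\,\mathbb E[\rho_0^D(y)f(a_0)\Psi]=(1-r)\,\mathbb E[\rho_0^\Lambda(x_0)(1+\zeta\mathbf 1\{a_0=\mathsf W\})\Psi].$$
The right side does not depend on $d$. In the isolated source,
$$\rho^D_{t+1}(y)=\tfrac12+d\big(\mathbf 1\{a_t=a\}\rho_t^D(y')-\mathbf 1\{a_t=-a\}\rho^D_t(y)\big).$$
Thus $\rho_0^D(y)=\frac12+\frac d2\varepsilon_{-1}+O(d^2)$ uniformly. Differentiating at $d=0$ yields $\sum_nc_n(\Phi_n)=0$.

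The function $\Phi_n$ is a homogeneous polynomial of degree $n$ in the $\sigma_j,d_j$. Scaling them all by $\kappa\in(0,1]$ gives $\sum_n\kappa^nc_n(\Phi_n)=0$. Hence, for every staircase and every $n\ge1$,
$$c_n(\Phi_n)=0\quad\text{as a polynomial in the }\sigma_j,d_j. \tag{6}$$

*Step 4: staircases detect every word.* Write $X$ for the constant function $1$ on $\mathcal A$, and identify each direction with its indicator function. Then $X,\mathsf E,\mathsf N,\mathsf W$ is a basis of the functions on $\mathcal A$. Words of length $n$ in these four symbols, read as tensor products, form a basis of the functions on $\mathcal A^n$. Let $U=\mathrm{span}(X,\mathsf E,\mathsf N)$, and note that $\mathsf S\equiv-\mathsf W$ modulo $U$.

Suppose $c_{n-1}\ne0$ for some $n\ge1$. Since $c_n(HX)=c_{n-1}(H)$, the functional $c_n$ is nonzero on a basis word containing a symbol other than $\mathsf W$. Among the basis words on which $c_n$ is nonzero, choose
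$$\mathsf W^{k_0}u_1\mathsf W^{k_1}\cdots u_\ell\mathsf W^{k_\ell},\qquad u_j\in\{X,\mathsf E,\mathsf N\},$$
with $\ell\ge1$ as large as possible. Then $c_n$ vanishes on every product with more than $\ell$ factors in $U$. Take the staircase with $b_j=\mathsf N$ if $u_j=\mathsf N$, and $b_j=\mathsf E$ otherwise.

By (1), $\delta_{x_0}G=\alpha_1g_1-\beta_0g_0$. Together with (2), this expands $\Phi_n$ as a sum of products indexed by walks $0=j_0,j_1,\dots,j_n=\ell$ with steps $0,\pm1$. An upward step contributes a factor $\alpha_j\in U$. A walk with a downward step has more than $\ell$ upward steps, so $c_n$ annihilates its term.

The remaining walks have exactly $\ell$ upward steps, so their other factors matter only modulo $U$. A step that stays at $j$ contributes $-(\alpha_j+\beta_j)$, or $-\beta_0$ if it is the first step. Modulo $U$ this is $s_jd_j\mathsf W$, where $s_j=1$ if $b_j=\mathsf N$ and $s_j=-1$ if $b_j=\mathsf E$. Therefore
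$$c_n(\Phi_n)=\sum_{i_0+\dots+i_\ell=n-\ell}\ \prod_{j=0}^\ell(s_jd_j)^{i_j}\;c_n\big(\mathsf W^{i_0}\alpha_1\mathsf W^{i_1}\cdots\alpha_\ell\mathsf W^{i_\ell}\big).$$

Expand each $\alpha_j=\sigma_jX+d_jb_j$. All resulting monomials are distinct: the exponent of $\sigma_j$ shows which summand was taken, and the exponent of $d_j$ then determines $i_j$. One of the coefficients is, up to sign, the value of $c_n$ on the chosen word. This contradicts (6), so every $c_n$ vanishes. ∎

**Proof of Theorem 7.** (a) The matrix $P_a+P_{-a}$ is symmetric with row sums $2$, so $\mathbf 1P_a+\mathbf 1P_{-a}=2\cdot\mathbf 1$. Balance then gives, for every word $w$,
$$\sum_a\mu(aw)\,\mathbf 1P_a=\mu(w)\,\mathbf 1. \tag{7}$$
Use (7) to remove the factors of $\mathbf 1P_{a_{-r}}\cdots P_{a_{-1}}$ from the left. This shows that $\mathbb E[\rho_0(x)\mathbf 1\{a_0=b\}]=\mu(b)/(hm)$ on the cylinder. Since $\mu(b)=\mu(-b)$, every passage has zero mean flow, and $v=0$.

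If the noise is Markov of order $r\ge1$ with full support, then the current cell together with $a_t,\dots,a_{t+r-1}$ is a Markov chain. It is irreducible on any irreducible grid world. By (7), its stationary law is $(x,w)\mapsto\mu(w)/S$. Lemma 10 and Markov's inequality give $L=O(S^3/p)$.

(b) By Lemma 16 the noise has a pump. By Lemma 15, $v\not\equiv0$ on $\Theta_{h,m}$ for all large $h,m$. By Lemmas 11 and 12(i), $v$ is real-analytic on this connected open set. Its zero set is therefore closed, nowhere dense and of measure zero. Lemma 12(iii) gives the covering bound. ∎

**Proof of Corollary 8.** A balanced noise has $\mathbb E[a_i\mid a_j]=0$ for $i<j$, so $\mathbb E\|a_1+\dots+a_T\|_2^2=T$. Theorem 7(b) then gives (i).

For (ii), any two distinct actions can be renamed as an opposite pair. So an invariant balanced noise has $\mu(aw)=\mu(bw)$ for all $a,b,w$, and it is white by induction on word length. Now apply Theorem 7. ∎

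### B.3 Perfect Mazes

A *segment* of a deterministic maze is a maximal straight line of cells joined by open passages.

**Lemma 17.** *In a maze whose open passages form a tree, the chain of positions at the ends of runs has a positive invariant measure $\phi$. Ratios of $\phi$ within a segment depend only on $z$, the length of the segment and the positions in it. They are $1:1$ for two cells and $1:z(1):1$ for three. Starting from $x$, one of the first $T$ runs ends at $y$ with probability at most $T\phi(y)/\phi(x)$.*

**Proof.** Given its axis, a run moves the agent within a segment $I$ according to an irreducible kernel, since $z(1)>0$. Let $\pi_I$ be the stationary law of this kernel. Each edge of the tree lies in exactly one segment, so there is a positive $\phi$ proportional to $\pi_I$ on every $I$. It is invariant under horizontal runs and under vertical runs.

The law $\pi_I$ is symmetric under reflection. In a three-cell segment the agent always leaves the middle, and it enters the middle from either end with probability $z(1)/2$. This gives the stated ratios. Finally, invariance implies that the $j$-step transition probability from $x$ to $y$ is at most $\phi(y)/\phi(x)$. ∎

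Let $\mathcal T$ be a uniform spanning tree of the $n\times n$ grid, and let $\mathcal U$ be the uniform spanning tree of $\mathbb Z^2$. We use two published facts.

- For every set $B$ of edges of the grid, $\Pr(B\subset\mathcal T)\ge\Pr(B\subset\mathcal U)$ (Benjamini et al., 2001, Section 5).
- Fix $\delta>0$. With probability tending to $1$ as $r\to\infty$, the Euclidean ball of radius $r$ about the origin contains the ball of $\mathcal U$-distance $r^{5/4-\delta}$ and is contained in the ball of $\mathcal U$-distance $r^{5/4+\delta}$ (Barlow and Masson, 2011, Theorem 1.1, with the exponent from Kenyon, 2000).

**Lemma 18.** *For every $\delta>0$ there are cells $s,t$, depending only on $n$ and $\delta$, such that the path $\Gamma$ from $s$ to $t$ in $\mathcal T$ has at least $n^{5/4-\delta}$ cells with probability tending to $1$.*

**Proof.** Let $\delta'>0$ be small. Take $s$ at the center and $t$ at distance $r=\lfloor n^{1-\delta'}\rfloor$. By the second fact, with probability tending to $1$ their distance in $\mathcal U$ lies between $(r-1)^{5/4-\delta'}$ and $r^{5/4+\delta'}$.

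For small $\delta'$ and large $n$, the lower bound exceeds $n^{5/4-\delta}$ and the upper bound is at most $(n/3)^{5/4-\delta'/4}$. By the second fact again, their path in $\mathcal U$ stays inside the grid with probability tending to $1$. A tree contains only one path from $s$ to $t$, so we may sum the first fact over all sufficiently long paths in the grid. ∎

A *pocket* is a piece of $\Gamma$ that runs, in either direction, through a translate of
$$(-1,-1),(-1,0),(-1,1),(0,1),(1,1),(1,0),(1,-1),(0,-1),(0,-2),(1,-2),(1,-3),(0,-3).$$
The corresponding translate of $(0,0)$ is its *hole*. All four neighbors of the hole lie on $\Gamma$, and the hole does not. So the hole is a leaf of $\mathcal T$.

**Lemma 19.** *There is an absolute constant $C$ such that, for $n\ge20$, fixed $s,t$ and all $u,\ell\ge1$,*
$$\Pr(|\Gamma|\ge\ell\text{ and }\Gamma\text{ has at most }u\text{ pockets})\le Cu/\ell.$$

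**Proof.** Cut the rows and the columns into intervals of length between $20$ and $39$. This divides the grid into boxes. Discard the boxes containing $s$ or $t$. Call a remaining box *used* if it contains at least two cells of $\Gamma$. Call it a *success* if $\Gamma$ traverses a pocket between first entering it and first leaving it.

Any five consecutive cells of $\Gamma$ meet at most four boxes. So at least $\lfloor|\Gamma|/5\rfloor/39^2-2$ boxes are used.

Fix a box $B$ and a path $\omega$ from $s$ that ends at its first cell $x$ in $B$. We claim that, for an absolute constant $K$,
$$\Pr(\Gamma\text{ starts with }\omega,\ B\text{ is used})\le K\Pr(\Gamma\text{ starts with }\omega,\ B\text{ is a success}). \tag{8}$$

Take a tree in the left event, and let $y\ne x$ be the last cell of $\Gamma$ in $B$. Both $x$ and $y$ lie on the perimeter of $B$. Draw the pocket pattern in the center of $B$, and extend its first cell westward and its last cell southward to the perimeter. The perimeter is a cycle, so two disjoint arcs join these two endpoints to $x$ and $y$ in some order. We obtain a simple path from $x$ to $y$ in $B$ that contains a pocket. Let $\Gamma'$ consist of $\omega$, this path, and the part of $\Gamma$ after $y$.

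Let $\mathcal F$ be the set of tree edges with no endpoint in $B$. The parts of $\Gamma$ before $x$ and after $y$ lie in different components of $\mathcal F$, so $\mathcal F\cup\Gamma'$ has no cycle. Extend it to a spanning tree using edges that meet $B$. This is possible because those edges together with $\mathcal F$ contain the original tree.

The new tree lies in the right event and differs from the old one only on edges that meet $B$. So the map is at most $K$-to-one for an absolute $K$, which proves (8).

Sum (8) over all $B$ and all $\omega$ containing at most $u$ successes. On the right we count successes preceded by at most $u$ others, so the sum is at most $K(u+1)$. On the left we get the expected number of used boxes first entered after at most $u$ successes. If $\Gamma$ has at most $u$ pockets, this count includes every used box. Markov's inequality proves the lemma for large $\ell$, and enlarging $C$ handles the rest. ∎

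**Proof of Theorem 9.** Assume $\delta<5/8$. Apply Lemma 18 with $\delta/2$ and then Lemma 19. With probability tending to $1$, the path $\Gamma$ has $N\ge n^{5/4-\delta}$ pockets.

Let $c$ and $c'$ be the first and last cells at which $\Gamma$ turns. An agent starting at $c$ can reach $t$ only after ending a run at $c'$. This is because the first run to move along the segment through $c'$ and $t$ must start at $c'$. Likewise, an agent starting at $c'$ can reach $s$ only after ending a run at $c$. Lemma 17 gives
$$L\ge\tfrac12e^{|Z|},\qquad Z=\ln\frac{\phi(c')}{\phi(c)}.$$

Condition on the tree with its holes removed. This fixes $\Gamma$ and its pockets. Each hole is then attached to one of its four neighbors, uniformly and independently of the others.

The variable $Z$ is a sum over the straight pieces of $\Gamma$ between $c$ and $c'$, and each term depends only on the segment containing that piece. Use the coordinates of a pocket.

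- If the hole is attached to $(-1,0)$, $(0,1)$ or $(1,0)$, its edge is perpendicular to $\Gamma$ at a cell where $\Gamma$ goes straight. It then lies in no segment that contributes to $Z$. The piece between $(0,-1)$ and $(0,-2)$ is a segment of two cells, since an edge from $(0,-2)$ to $(0,-3)$ would close a cycle.
- If the hole is attached to $(0,-1)$, that segment has three cells, with $(0,-1)$ in the middle. By Lemma 17, $Z$ changes by $\pm\ln z(1)$, where the sign is fixed by the direction of traversal.

So $Z$ is a constant plus $\sum_{i\le N}\pm B_i\ln z(1)$, with independent Bernoulli$(1/4)$ variables $B_i$. At least $N/2$ of the signs agree. Condition also on the remaining $B_i$. The largest atom of a binomial variable with at least $N/2$ trials and parameter $1/4$ is $O(N^{-1/2})$. Hence $|Z|\le n^{5/8-\delta}+\ln2$ has conditional probability
$$O\big(n^{5/8-\delta}N^{-1/2}\big)=O(n^{-\delta/2}),$$
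which tends to zero. ∎
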